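# The essential order of approximation by logistic networks with generic hidden layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove direct and inverse theorems, in every dimension $d$, for logistic networks with $n$ hidden neurons and unrestricted thresholds and output weights. They hold after a very small set of hidden layers, independent of the target function, has been discarded. For bounded inner weights, the best uniform error on the ball lies between the errors of polynomials of degrees $n^{1/d}/2$ and $n^{1/d+o(1)}$, up to an exponentially small term. When the inner weights may grow, the best $L_2$ error is bounded above and below by one ridgelet modulus, evaluated at $n^{1-\varepsilon}$ and $n^{1+\varepsilon}$, up to a rapidly decaying term. The second result applies to functions of positive Sobolev smoothness supported inside the ball, and determines the approximation exponent of each of them.

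*Keywords:* essential order of approximation; logistic networks; inverse theorem; modulus of smoothness; ridgelets

## 1. Introduction

A feedforward network with $d$ inputs and $n$ hidden neurons computes

$$N(x)=a_0+\sum_{k=1}^n a_k\,\sigma(w_k\cdot x+b_k),\qquad x\in\mathbb R^d. \tag{1.1}$$

Throughout, $\sigma(u)=1/(1+e^{-u})$. This is the basic nearly exponential activation of Ritter (1999), and $\tanh$ gives the same networks after rescaling.

Functions of smoothness $\alpha$ can be approximated with error $O(n^{-\alpha/d})$ (Mhaskar, 1996; Ritter, 1999). For the whole smoothness class this is sharp up to a logarithm (Maiorov & Meir, 2000). That lower bound comes from counting, so it does not tell how many neurons a given function needs.

Wang and Xu (2010) sought this finer information, which they called the essential order: upper and lower bounds for an individual function in terms of the same modulus. For weights on a lattice and $\alpha\le2$, they asserted that the order $n^{-\alpha/d}$ is equivalent to Lipschitz smoothness $\alpha$. Goebbels (2020) showed that their inverse estimate is false.

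DeVore, Hanin and Petrova (2021) identify the lack of inverse theorems as a large gap in neural network approximation. For $d=1$ and piecewise polynomial activations, such theorems follow from spline theory (Petrushev, 1988). Recent multivariate results treat powers of the ReLU with quasi-uniform parameters or a coefficient budget (Liu, Mao, & Xu, 2026), and analytic activations with controlled coefficients (Attali, 2026).

For the logistic function the obstacle is cancellation. The $a_k$ can be exponentially large while $N$ stays bounded, so the smoothness of the neurons says little about $N$. We show that, outside a very small set of hidden layers, this cancellation is governed by how densely the neurons are packed. Direct and inverse theorems with matching exponents follow, with no hypothesis on the $a_k$.

The random perturbation used to define the exceptional set is that of smoothed analysis (Spielman & Teng, 2004). The device of comparing one random vector with the span of the others is also standard there (Bhaskara et al., 2014). Our main step is to localize this device in the space of hyperplanes.

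Section 2 states the results. Section 3 bounds the output weights, Section 4 proves the theorems, and Section 5 concludes.

## 2. Notation and main results

Let $V$ be the closed unit ball of $\mathbb R^d$, $d\ge1$, and let $\|\cdot\|_p$ be the norm of $L_p(V)$. Target functions are real, and $\hat f(\xi)=\int f(x)e^{-i\xi\cdot x}dx$. We write $E_m(f)$ for the uniform distance on $V$ from $f$ to the polynomials of degree at most $m$, and $\omega_q(f,t)$ for the $q$th modulus of smoothness.

A *hidden layer* is a tuple $\mathbf w=((w_k,b_k))_{k\le n}$. The networks (1.1) with this layer form a linear space $\mathcal N(\mathbf w)$. Fix a sequence $L=L_n$, for example $L=\log^2n$, such that

$$L/\log n\to\infty,\qquad L=n^{o(1)},$$

and put $\delta=e^{-L}$. A *perturbation* is a tuple $\boldsymbol\tau=(\tau_k)_{k\le n}$ with $\tau_k\in\mathbb R^{d+1}$ and $|\tau_k|\le\delta$. Probabilities refer to independent $\tau_k$, uniformly distributed in this ball.

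**Definition 1.** A sequence of Borel sets $\mathcal G_n$ of hidden layers is *generic* if, for all large $n$ and every $\mathbf w$ with $\max|w_k|\le1/\delta$,

$$\mathbb P(\mathbf w+\boldsymbol\tau\notin\mathcal G_n)\le\delta^{1/4}.$$

Thus only a superpolynomially small fraction of each of these superpolynomially small neighbourhoods is discarded. The corresponding errors of best approximation are

$$\mathcal E_n^W(f)=\inf\{\|f-N\|_\infty: N\in\mathcal N(\mathbf w),\ \mathbf w\in\mathcal G_n,\ \max|w_k|\le W\},$$

$$\mathcal E_n(f)=\inf\{\|f-N\|_2: N\in\mathcal N(\mathbf w),\ \mathbf w\in\mathcal G_n\}.$$

Put $m_0=1$ and $m_q=(q\log^2(q+3))^q$. A smooth function $a$ is *regular with constant $M$* if

$$|\partial_v^qa|\le MC^qm_q$$

for all $q\ge0$ and all unit vectors $v$, where $C$ is fixed. Products of regular functions are regular. Regular cutoff functions with values in $[0,1]$ exist (Hörmander, 1990, Theorem 1.4.2). Fix one, $\varphi$, supported in $[1/2,2]$ and equal to $1$ on $[2/3,3/2]$.

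For $\lambda=1,2,4,\dots$, $\theta\in S^{d-1}$ and $t\in\mathbb R$, define

$$F_\lambda f(\theta,t)=\lambda^{\frac{d+1}2}\int f(x)\,\hat\varphi(\lambda(\theta\cdot x-t))\,dx=\lambda^{\frac{d-1}2}\int\varphi(u/\lambda)\hat f(u\theta)e^{iut}du. \tag{2.1}$$

This is the ridgelet transform of Candès (1999) at dyadic scales. Plancherel's theorem gives

$$\iint|F_\lambda f|^2\,dt\,d\theta\asymp\int\varphi(|\xi|/\lambda)^2|\hat f(\xi)|^2d\xi. \tag{2.2}$$

For each $\lambda$, partition $Z=S^{d-1}\times[-1,1]$ into *cells of level $\lambda$*, of diameter at most $C/\lambda$ and measure at least $c\lambda^{-d}$. For such a cell $Q$ put $e_Q(f)=\|F_\lambda f\|_{L_2(Q)}$.

**Definition 2.** The *ridgelet modulus* of $f$ is

$$\Omega(f,m)=\inf_{\#\Lambda\le m}\Big(\sum_{Q\notin\Lambda}e_Q(f)^2\Big)^{1/2},$$

where $\Lambda$ runs over sets of cells of arbitrary levels.

There is one generic sequence $\mathcal G_n$, independent of $f$, for which the following three results hold.

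**Theorem 1 (bounded inner weights).** *Fix $W>0$. For all large $n$ and all $f\in C(V)$:*

(i) $\mathcal E_n^W(f)\le E_{n^{1/d}/2}(f)+e^{-n^{1/d}}\|f\|_\infty$;

(ii) $E_{CL^2n^{1/d}}(f)\le\mathcal E_n^W(f)+e^{-n^{1/d}}\|f\|_\infty$, *where $C=C(d,W)$.*

(iii) *Let $f$ be supported in the interior of $V$, and let $0<\alpha<q$. Then $\omega_q(f,t)=O(t^\alpha)$ implies $\mathcal E_n^W(f)=O(n^{-\alpha/d})$. The latter implies $\omega_q(f,t)=O(t^\beta)$ for every $\beta<\alpha$.*

**Theorem 2 (growing inner weights).** *Fix $r,\varepsilon\in(0,1)$ and $A,s>0$. For all large $n$ and all $f\in L_2(\mathbb R^d)$ supported in $|x|\le r$:*

(i) $\mathcal E_n(f)\le C\,\Omega(f,n^{1-\varepsilon})+n^{-A}\|f\|_{H^s}$;

(ii) $\Omega(f,n^{1+\varepsilon})\le C\,\mathcal E_n(f)+n^{-A}\|f\|_2$.

(iii) *If also $f\in H^s$ and $\alpha>0$, then $\mathcal E_n(f)=O(n^{-\beta})$ for every $\beta<\alpha$ if and only if*

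$$\sum_Qe_Q(f)^p<\infty\quad\text{for every }p>(\alpha+\tfrac12)^{-1}.$$

**Corollary 1.** *For each $\varepsilon>0$ and all large $n$ there is an $f$ with $\int(1+|\xi|)|\hat f|\le1$ and*

$$\mathcal E_n(f)\ge n^{-\frac12-\frac1{2d}-\varepsilon}.$$

**Remark 1.** Theorem 1 is a valid form of the equivalence proposed by Wang and Xu (2010), for all orders of smoothness. For $d\ge2$ some layers must be discarded in it. Indeed, (i) in one variable gives a layer of parallel neurons that approximates the Chebyshev polynomial $T_{\lfloor n/2\rfloor}(x_1)$ within $e^{-n}$. This layer violates (ii).

**Remark 2.** The upper bounds hold for every generic sequence, and the lower bounds pass to subsets. So the results are unchanged if $\mathcal G_n$ is replaced by a smaller generic sequence. The output weights are chosen after the perturbation, and no stability of the network is assumed.

**Remark 3.** Corollary 1 concerns the class of Barron (1993), on which Makovoz (1996) obtained the order $n^{-1/2-1/(2d)}$. Siegel and Xu (2024) proved this exponent sharp on a larger class, for bounded output weights. The corollary shows that it is sharp on Barron's class itself for layers in $\mathcal G_n$, whatever the output weights.

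## 3. Bounds for the output weights

Constants $C,c>0$ may depend on $d$ and on fixed parameters, but not on $n$, the layer or the target. We take $n$ large. Then $L$ exceeds any fixed multiple of $\log n$, and every fixed power of $L$ is below every fixed positive power of $n$.

Let $[P]$ be the sum of the absolute values of the coefficients of a polynomial $P$ of degree at most $T$, where $T\ge1$. For a fixed ball or box $B\subset\mathbb R^m$,

$$[P]\le C^T\sup_B|P|. \tag{3.1}$$

The Remez inequality of Brudnyi and Ganzburg (1973) says that, for any convex body $B\subset\mathbb R^m$,

$$|P|\ge(\eta/4m)^T\sup_B|P|\quad\text{on }B\text{, outside a set of measure at most }\eta|B|. \tag{3.2}$$

Directly from the formula for $\sigma$,

$$|\sigma(v)|\le2\sigma(\operatorname{Re}v)\quad\text{if }|\operatorname{Im}v|\le3/2\text{ or }|\operatorname{Re}v|\ge3/2. \tag{3.3}$$

Also $\sigma(u+y)\le e^{|y|}\sigma(u)$ for real $u,y$. Cauchy's estimate and symmetry then give $|\sigma^{(q)}(u)|\le Cq!\,\sigma(-|u|)$ for $q\ge1$.

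The first lemma is a simple case of known sublevel estimates (Nazarov, Sodin, & Volberg, 2003).

**Lemma 1.** *Let $G$ be holomorphic near the closed unit ball of $\mathbb C^{d+1}$, and let $A\ge1$. Suppose that $|G|\le e^A$ on that ball and $\sup_{|\tau|\le1/2}|G|\ge e^{-A}$. Then $|G(\tau_k)|\ge e^{-21AL}$ with probability at least $1-\sqrt\delta$.*

**Proof.** Expand $G=\sum G_j$ in homogeneous polynomials. Each is bounded by $e^A$ on the unit ball, so the terms with $j>5A$ contribute at most $e^{-A}/2$ on $|\tau|\le1/2$. Hence $[G_j]\ge e^{-A}/4$ for some $j\le5A$.

Let $T=\lceil20A\rceil$ and $P=\sum_{j\le T}G_j$. Apply (3.1) and (3.2), with $\eta=\sqrt\delta$, to $P(\delta\,\cdot)$. With the stated probability,

$$|P(\tau_k)|\ge C^{-T}\delta^{5A+T/2}\ge C^{-T}\delta^{3T/4}.$$

Since $|(G-P)(\tau_k)|\le2e^A\delta^{T+1}$ and $\delta$ is small, $|G(\tau_k)|\ge\delta^T$. □

Now fix a layer with $\max|w_k|\le1/\delta$. Since $\sigma(-u)=1-\sigma(u)$, we may assume $b_k\le0$. Write $\tau=(\tau',\tau'')\in\mathbb C^d\times\mathbb C$ and put

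$$\mu_k=\sigma(|w_k|+b_k),\qquad g_k(x,\tau)=\mu_k^{-1}\sigma\big((w_k+\tau')\cdot x+b_k+\tau''\big).$$

By (3.3), $g_k(x,\tau)$ is holomorphic in $\tau$ and bounded by $C$ for $x\in V$ and $|\tau|\le1$. Abbreviate $g_k=g_k(\cdot,\tau_k)$ and $g_0=1$. The networks on the perturbed layer are the sums $N=\sum_{k=0}^na_kg_k$.

**Lemma 2.** *With probability at least $1-n\sqrt\delta$, every such sum with $\|N\|_1\le1$ satisfies*

$$\log|a_k|\le CL^2n^{1/d},\qquad0\le k\le n. \tag{3.4}$$

**Proof.** Fix $k\ge1$ and condition on the $\tau_j$ with $j\ne k$. Let $D=\lfloor n^{1/d}\rfloor+1$ and $q=dD$. Choose a real $\tau^*$ of length $1/4$ that leaves $b_k$ fixed and changes $w_k$ to a vector $w^*$ with $|w^*|=|w_k|+1/4$. Put

$$U(x)=\mu_k^{-1}\sigma^{(q)}(w^*\cdot x+b_k).$$

We first bound $U$ from below. With $u_1=\min(0,|w^*|+b_k)$, the range of $w^*\cdot x+b_k$ on $V$ contains $[u_1-1/4,u_1]$, and $\mu_k\le e^{u_1}$. Moreover,

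$$\sigma^{(q)}(u)=\frac{yR(y)}{(1+y)^{q+1}},\qquad y=e^u,$$

where $R$ is a polynomial with $\deg R<q$ and $R(0)=1$. Apply (3.2) to $R$ on $[0,e^{u_1}]$ with $\eta=1/20$. It follows that $|\sigma^{(q)}|\ge C^{-D}\mu_k$ on a subset of $[u_1-1/4,u_1]$ of measure at least $1/8$. As $|w^*|\le2/\delta$, we have $|U|\ge C^{-D}$ on a subset of $V$ of volume at least $\delta^{d+1}$.

Since $D^d>n$, there is a real polynomial $P=\sum c_\beta x^\beta$, of degree less than $D$ in each variable and with $[P]=1$, such that $\psi=PU$ is orthogonal in $L_2(V)$ to all $g_j$ with $j\ne k$. It solves a linear system and can be chosen measurably. By (3.1) and (3.2), $|P|\ge\delta^{CD}$ on half of the set just found. Thus $\int_V\psi^2\ge e^{-CDL}$, while $\|\psi\|_\infty\le Cq!\le e^{CDL}$.

For $G(\tau)=\int_V\psi(x)g_k(x,\tau)\,dx$ we have

$$\int_V\psi^2=\sum_\beta c_\beta\,\partial_{\tau'}^\beta\partial_{\tau''}^{q-|\beta|}G(\tau^*).$$

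By Cauchy's estimates, Lemma 1 applies with $A=CDL$. The identity $a_kG(\tau_k)=\int_V\psi N$ now gives (3.4) for this $k$, with probability at least $1-\sqrt\delta$. Take a union bound, and use $|a_0|\le C(1+\sum_{k\ge1}|a_k|)$. □

For steep neurons we need a local version of (3.4). Give each neuron a width $h_k$ and a position $z_k=(\theta_k,t_k)$, using the unperturbed parameters. If $|w_k|\ge1$, put

$$h_k=1/|w_k|,\qquad\theta_k=w_k/|w_k|,\qquad t_k=\min(2,-b_k/|w_k|).$$

Otherwise put $h_k=1$ and $t_k=2$, and take any unit vector $\theta_k$. Identify $z$ with $-z$, and define

$$\Delta_j(z)=h_j+\min_\pm|z\pm z_j|,\qquad\nu(z,\rho)=\#\{j\ge1:\Delta_j(z)\le\rho\},$$

$$\Theta(z,u)=\sup_{\rho\ge u,\ \rho>0}\frac{\nu(z,\rho)^{1/d}}\rho,\qquad M_k=h_k\Theta(z_k,h_k).$$

Also put $\Delta_0=1$. The number $M_k$ measures the crowding around neuron $k$ at its own scale.

For $z=(\theta,t)$ with $|t|\le2$ we have $\delta\le\Delta_j(z)\le5$. Moreover,

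$$\max(1,h_kn^{1/d}/5)\le M_k\le n^{1/d},\qquad M_j\le2\Delta_j(z)\,\Theta(z,\Delta_j(z)). \tag{3.5}$$

For the last inequality, let $u=\Delta_j(z)$ and $\rho\ge h_j$. Then $\nu(z_j,\rho)\le\nu(z,\rho+u)$ and $h_j(\rho+u)/\rho\le2u$.

Write $J(y)=\exp(-cy/\log^2(y+3))$, where $c$ may decrease from line to line. Taking $q=\lfloor y/(eC\log^2(y+3))\rfloor$ shows that

$$\min_q\,(C/y)^qm_q\le eJ(y). \tag{3.6}$$

**Lemma 3.** *Fix $r^*<1$. Let $a(x,\xi)$ be regular with constant $M$ and supported in $\{|x|\le r^*\}\times[1/2,2]$. For $z=(\theta,t)\in Z$ and $\lambda\ge1$, put*

$$\psi(x)=\int e^{\pm i\lambda\xi(\theta\cdot x-t)}a(x,\xi)\,d\xi.$$

*Then, for every perturbation and $0\le j\le n$,*

$$|\psi(x)|\le CMJ(\lambda|\theta\cdot x-t|),\qquad\Big|\int\psi g_j\Big|\le CMJ(\lambda\Delta_j(z)).$$

**Proof.** Repeated integration by parts in $\xi$ and (3.6) give the first bound.

For the second, let $\rho=\Delta_j(z)$. Suppose that, for every $x$ with $|x|\le r^*$ and $|\theta\cdot x-t|\le\rho/10$,

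$$v\mapsto g_j(x+v\theta)\ \text{ is holomorphic and bounded by }C\text{ for }|v|\le c\rho. \tag{3.7}$$

Let $\chi$ be a regular cutoff supported in $[-1,1]$ and equal to $1$ on $[-1/2,1/2]$. Split the integral using $\chi(10(\theta\cdot x-t)/\rho)$. The first bound handles the outer part. In the inner part, the $q$th derivative of $a\chi g_j$ along $\theta$ is at most $CM(C/\rho)^qm_q$. Integration by parts along $\theta$ and (3.6) finish the proof under (3.7).

Condition (3.7) is trivial for $j=0$. If $h_j\ge\rho/100$, it follows from (3.3): for small $c$, the argument of $\sigma$ has imaginary part at most $3/2$, and $x+\theta\operatorname{Re}v\in V$.

Now let $h_j<\rho/100$, and choose a sign $\epsilon$ with $\epsilon\theta_j\cdot\theta\ge0$. If $|\theta-\epsilon\theta_j|<\rho/4$, then $|t-\epsilon t_j|\ge0.74\rho$. For the points $x$ in question this gives

$$|w_j\cdot x+b_j|\ge0.39\rho/h_j\ge39.$$

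Truncating $t_j$ at $2$ only underestimates this distance. The perturbation and the displacement $v$ change the argument by at most $2\delta+2c\rho/h_j$. So (3.3) again gives (3.7).

Finally, let $|\theta-\epsilon\theta_j|\ge\rho/4$. The perturbation moves $\theta_j$ by at most $2\delta h_j$. Hence some unit vector $v$ satisfies $\partial_vg_j=0$ and $v\cdot\theta\ge\rho/10$. Integrate by parts along $v$ and use (3.6). □

**Proposition 1.** *Fix $\varrho\in(0,1)$ and $\gamma>0$, and put $K=n^\gamma$. With probability at least $1-\delta^{1/3}$, every $N=\sum a_kg_k$ with $\|N\|_1\le1$ satisfies (3.4) and*

$$\log|a_k|\le K^2M_k\quad\text{whenever }t_k\le\varrho.$$

**Proof.** Let $I=\lceil1/\gamma\rceil$, fix radii $\varrho=r_I<\dots<r_0<r^*<1$, and put $\Gamma_l=KL^{6l+3}$. We prove by induction that, outside an event of probability at most $(l+1)n\sqrt\delta$, all such $N$ satisfy (3.4) and

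$$\log|a_j|\le\Gamma_l\,(M_j+n^{1/d}K^{-l})\quad\text{whenever }t_j\le r_l. \tag{3.8}$$

Lemma 2 gives the case $l=0$, and the case $l=I$ implies the proposition.

Assume (3.8), and fix $k$ with $t_k\le r_{l+1}$. If $h_k>1/K$, then (3.4) and (3.5) already give the next bound. So let $h=h_k\le1/K$, and put

$$D=\big\lceil L^3\Gamma_l(M_k+n^{1/d}K^{-l-1})\big\rceil,\qquad\lambda=D/h.$$

Then $D\le e^L$ and $D^d>(KM_k)^d\ge\nu(z_k,Kh)$. Call $j\ge1$ *near* if $\Delta_j(z_k)\le Kh$, and *far* otherwise.

*Step 1: a test function annihilating the other near neurons.* Use orthonormal coordinates $y=\theta_k\cdot x-t_k$ and $x'\in\theta_k^\perp$. Let $\kappa=(r^*-r_0)/\sqrt d$ and $X(x')=\prod_m\chi(x'_m/\kappa)$. Set

$$\psi(x)=\chi(y/\kappa)X(x')\int e^{i\lambda\xi y}\varphi(\xi)P(\xi,x')\,d\xi,$$

where $P$ is a complex polynomial of degree less than $D$ in each of its $d$ variables.

Condition on the $\tau_j$ with $j\ne k$. Choose $P$ measurably, with $[P]=1$, so that $\int\psi g_j=0$ for $j=0$ and for all near $j\ne k$. This is possible because there are only $\nu(z_k,Kh)$ conditions. By Cauchy's estimates for $P$, Lemma 3 applies to $\psi$ with $M=C^D$.

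*Step 2: the test function detects neuron $k$.* Let $G(\tau)=\int\psi(x)g_k(x,\tau)\,dx$, so that $|G|\le C^D$ on the unit ball. The weight

$$Y(\xi,x')=\frac{X(x')\varphi(\xi)\xi^{dD}}{\sinh(\pi D\xi)}$$

is nonnegative, and is at least $C^{-D}$ on a fixed box. By (3.1) and (3.2), $\int|P|^2Y\ge C^{-D}$. Expanding $\bar P$, we find a monomial $\xi^mx'^\beta$, with all exponents below $D$, such that

$$\Big|\int P\,\xi^mx'^\beta\,Y\Big|\ge C^{-D}. \tag{3.9}$$

Put $q=dD+m$. The number $\int\psi(x)x'^\beta\sigma^{(q)}(y/h)\,dx$ equals $\mu_k$ times a derivative of $G$ of order $q$ at $0$. Now

$$\int_{\mathbb R}e^{i\lambda\xi y}\sigma^{(q)}(y/h)\,dy=\frac{\pi h(-i)^{q-1}(D\xi)^q}{\sinh(\pi D\xi)}.$$

So, by (3.9), that number would have modulus at least $hC^{-D}$ if the factor $\chi(y/\kappa)$ were omitted. Integration by parts in $\xi$ on $|y|\ge\kappa/2$ shows that this factor changes it by at most

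$$hC^Dq!\,J(\lambda)\le h\exp(CDL-cDK/L^2).$$

This is less than half the main term. Since $h\ge\delta$, Cauchy's estimates allow us to apply Lemma 1 with $A=CDL$. Thus $|G(\tau_k)|\ge e^{-CDL^2}$ with probability at least $1-\sqrt\delta$.

On this event, pairing $N$ with $\psi$ and using Lemma 3 gives

$$|a_k|\le e^{CDL^2}\Big(1+\sum_{j\text{ far}}|a_j|\,J(DR_j)\Big),\qquad R_j=\frac{\Delta_j(z_k)}h>K. \tag{3.10}$$

*Step 3: the far neurons are negligible.* If $t_j\le r_l$, then (3.5) gives $M_j\le2R_jM_k$. By (3.8) and $R_j>K$, it follows that $\log|a_j|\le2DR_j/L^3$.

If $t_j>r_l$, then $\Delta_j(z_k)\ge r_l-r_{l+1}$. Hence $n^{1/d}\le5M_k/h\le CR_jM_k$, and (3.4) gives $\log|a_j|\le CDR_j/L^3$.

Since $DR_j\le5e^{2L}$, we have $J(DR_j)\le\exp(-cDR_j/L^2)$. Every term of the sum in (3.10) is therefore at most $1/n$. Consequently

$$\log|a_k|\le CDL^2\le\Gamma_{l+1}(M_k+n^{1/d}K^{-l-1}).$$

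A union bound over $k$ completes the induction. □

## 4. Proofs of the main results

### 4.1. Bernstein-type inequalities

**Proposition 2.** *Fix $\varepsilon,A>0$ and a regular cutoff $\zeta$ supported in the interior of $V$. Let $n$ be large, and perturb any layer with $\max|w_k|\le1/\delta$. Let $W$ be the largest norm of a perturbed inner weight. With probability at least $1-\delta^{1/3}$, all networks on the perturbed layer satisfy*

$$E_{C_1(1+W)L^2n^{1/d}}(N)\le e^{-2n^{1/d}}\|N\|_\infty, \tag{4.1}$$

$$\Omega(\zeta N,n^{1+\varepsilon})\le n^{-A}\|N\|_2. \tag{4.2}$$

*Here $C_1$ depends only on $d$.*

**Proof.** Let $\zeta$ be supported in $|x|\le r'$, and fix $r'<r''<\varrho<1$. Work on the event of Proposition 1 with $K=n^{\varepsilon/(4d)}$, and normalize $\|N\|_1=1$.

Each $g_k$ is a ridge function whose profile is holomorphic and bounded by $C$ within distance $1/(1+W)$ of $[-1,1]$. Its Chebyshev expansion gives

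$$E_m(g_k)\le C(1+W)e^{-cm/(1+W)}.$$

Together with (3.4), this proves (4.1).

For (4.2), let $\Lambda$ consist of

- all cells of level $\lambda\le K^3n^{1/d}$;
- all cells, of any level $\lambda$, containing a point $z$ with $\Theta(z,0)>\lambda/K^3$.

There are at most $CK^{3d}n$ cells of the first kind.

For a point $z$ of the second kind, some $\rho>0$ satisfies $\nu(z,\rho)>(\lambda\rho/K^3)^d$. Then $\nu(z,\rho)\ge1$, so $\rho\ge\delta$ and $\lambda\le K^3n^{1/d}/\delta$. Only $O(L)$ levels occur.

We may enlarge $\rho$ to be at least $1/\lambda$ while keeping that inequality. At a fixed level, Vitali's lemma selects disjoint balls $B(z,\rho)$ whose fivefold enlargements cover all these points. Each enlargement meets at most $C(\lambda\rho)^d\le CK^{3d}\nu(z,\rho)$ cells. By disjointness, the numbers $\nu(z,\rho)$ sum to at most $n$. Hence

$$\#\Lambda\le CLK^{3d}n\le n^{1+\varepsilon}.$$

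Let $z=(\theta,t)$ lie in a cell of level $\lambda$ outside $\Lambda$. If $|t|>r''$, the first bound of Lemma 3 gives $|F_\lambda(\zeta N)(z)|\le C\lambda^{(d+1)/2}J(\lambda)$. If $|t|\le r''$, the second gives

$$|F_\lambda(\zeta N)(z)|\le C\lambda^{(d+1)/2}\sum_{j=0}^n|a_j|J(y_j),\qquad y_j=\lambda\Delta_j(z).$$

For $t_j\le\varrho$, (3.5) yields $1\le M_j\le2y_j/K^3$. For the remaining indices, including $j=0$, we have $y_j\ge c\lambda\ge cK^3n^{1/d}$. By Proposition 1, in all cases

$$y_j\ge\max(cK^3,\lambda\delta),\qquad\log|a_j|\le\min(2y_j/K,\ CL^2n^{1/d}).$$

Use the first entry of the minimum when $y_j\le e^L$, and the second otherwise. This gives $|a_j|J(y_j)\le e^{-\sqrt{y_j}}$. So, on every cell outside $\Lambda$,

$$|F_\lambda(\zeta N)|\le Cn\lambda^{(d+1)/2}\exp\big(-cK^{3/2}-\tfrac12\sqrt{\lambda\delta}\big).$$

Squaring, integrating and summing over $\lambda$ gives at most $Cn^2\delta^{-d-1}e^{-cK^{3/2}}\le e^{-K}$. This proves (4.2). □

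### 4.2. The generic sequence and the lower bounds

For each integer $j\ge2$, choose a cutoff $\zeta_j$ as in Proposition 2 that equals $1$ on $|x|\le1-1/j$. Let $\mathcal G_{n,j}$ be the Borel set of layers all of whose networks satisfy (4.1) and (4.2) with $\zeta=\zeta_j$, $\varepsilon=1/j$ and $A=j$. Proposition 2 applies for $n\ge n_j$, where we take $n_j\ge j$. Define

$$\mathcal G_n=\bigcap_{j:\ n_j\le n}\mathcal G_{n,j}.$$

This sequence is generic, since $n\delta^{1/3}\le\delta^{1/4}$ for large $n$.

Let $\mathbf w\in\mathcal G_n$, and let $N$ be a best uniform approximation to $f$ from $\mathcal N(\mathbf w)$. Then $\|N\|_\infty\le2\|f\|_\infty$, so (4.1) proves Theorem 1(ii).

For Theorem 2(ii), choose $j$ with $1-1/j\ge r$, $1/j\le\varepsilon$ and $j\ge A$. Let $N$ be the orthogonal projection of $f$ onto $\mathcal N(\mathbf w)$. Since $f=\zeta_jf$, (2.2) and (4.2) give

$$\Omega(f,n^{1+\varepsilon})\le C\|\zeta_j(f-N)\|_2+\Omega(\zeta_jN,n^{1+\varepsilon})\le C\|f-N\|_2+n^{-A}\|f\|_2.$$

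Take the infimum over $\mathbf w$. □

### 4.3. The upper bounds

We construct layers for which the bounds hold under *every* perturbation. Some perturbation then lies in $\mathcal G_n$.

**Proof of Theorem 1(i).** As in Ritter (1999), we use the exponential tail of $\sigma$. Let $q=\lfloor n^{1/d}\rfloor$. Take as inner weights the $q^d$ tensor Chebyshev nodes of a fixed cube $B\subset\{|w|\le W/2\}$, repeating nodes to reach $n$ neurons. Give all neurons the threshold $-b$.

The Lebesgue constant of these nodes is $O(\log^dq)$. By Markov's inequality, if each node is moved by at most $n^{-3}$ to $\tilde w_k$, then

$$\sup_B|p|\le C\log^dq\,\max_k|p(\tilde w_k)|\qquad(\deg p<q). \tag{4.3}$$

Choose $b$ so large that a multiple of each perturbed neuron is within $1/q!$ of $e^{\tilde w_k\cdot x}$ on $V$.

Let $\mu$ be a signed measure on $V$ of norm $1$ that annihilates all networks on the perturbed layer. Let $p(w)$ be the Taylor polynomial of degree $q-1$ of $\int e^{w\cdot x}d\mu(x)$ at $0$. Then $|p(\tilde w_k)|\le C^q/q!$. By (4.3) and (3.1), $[p]\le C^q/q!$. Therefore

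$$\Big|\int x^\beta d\mu\Big|\le\frac{\beta!\,C^q}{q!}\qquad(|\beta|<q).$$

For a polynomial $P$ of degree at most $q/2$, (3.1) now gives

$$\Big|\int P\,d\mu\Big|\le C^q\,\frac{\lfloor q/2\rfloor!}{q!}\,\|P\|_\infty\le e^{-2q}\|P\|_\infty.$$

By the Hahn–Banach theorem, some network on the layer is within $e^{-2q}\|P\|_\infty$ of $P$. Apply this to a best polynomial approximation of $f$. □

**Proof of Theorem 2(i).** Let $\|f\|_{H^s}=1$, and call an error *negligible* if its $L_2(V)$ norm is $O(n^{-A-1})$. Choose a smooth $\eta\ge0$ supported in $[2/3,3/2]$ with $\sum_{j\in\mathbb Z}\eta(2^{-j}u)=1$ for $u>0$. Define $f_\lambda$ by $\hat f_\lambda(\xi)=\eta(|\xi|/\lambda)\hat f(\xi)$, and put

$$\lambda_0=n^{1/(2d)},\qquad\lambda_1=\max(\lambda_0,n^{(A+1)/s}).$$

The sum of the $f_\lambda$ with $\lambda>\lambda_1$ is negligible.

The function $f-\sum_{\lambda>\lambda_0}f_\lambda$ has spectrum in $|\xi|\le2\lambda_0$. Its Taylor polynomials of degree comparable to $n^{1/d}$ have negligible error. The preceding construction therefore approximates it with negligible error using $\lfloor n/2\rfloor$ neurons.

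For the remaining levels, Fourier inversion in polar coordinates gives

$$f_\lambda(x)=\lambda^{\frac{d+1}2}\iint F_\lambda f(\theta,t)\,\Phi(\lambda(\theta\cdot x-t))\,dt\,d\theta,\qquad\hat\Phi(u)=(2\pi)^{-d}\eta(u)u^{d-1}.$$

Summed over $\lambda$, the right side is the adjoint of a transform of type (2.1), applied to $(F_\lambda f)$. This adjoint is bounded from $\bigoplus_\lambda L_2(S^{d-1}\times\mathbb R)$ to $L_2(\mathbb R^d)$.

The part $|t|>1$ is negligible, because $f$ is supported in $|x|\le r$ and $\hat\varphi$ decays rapidly. Let $\Lambda$ consist of $\lfloor n^{1-\varepsilon}\rfloor$ cells with the largest $e_Q(f)$. The cells outside $\Lambda$ contribute at most $C\,\Omega(f,n^{1-\varepsilon})$.

It remains to approximate the contribution of each $Q\in\Lambda$ of level $\lambda\in(\lambda_0,\lambda_1]$. We have $\Phi=\Psi*\sigma$ for the Schwartz function $\Psi$ with

$$\hat\Psi(u)=i\pi^{-1}\sinh(\pi u)\hat\Phi(u).$$

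So this contribution is an integral of the neurons $\sigma(\lambda\theta\cdot x-\lambda t-v)$ over $(\theta,t)\in Q$ and $v\in\mathbb R$, against a measure of norm at most $C\lambda_1^{1/2}$. Omitting $|v|>n^{\varepsilon/2}$ causes an error smaller than every power of $n$.

The remaining parameters $(\lambda\theta,-\lambda t-v)$ lie in $Cn^{\varepsilon/2}$ cubes of small fixed side. On each cube, interpolate $\sigma(w\cdot x+b)$ in $(w,b)$ at tensor Chebyshev nodes of degree $C\log n$. By (3.3), a suitable $C$ makes the error smaller than any prescribed negative power of $n$, uniformly for $x\in V$.

Altogether this uses at most $Cn^{1-\varepsilon/2}\log^{d+1}n\le n/2$ neurons. Their inner and output weights are polynomially bounded in $n$. Thus the inner weights are below $1/\delta$, and a perturbation changes this part of the network negligibly. Take real parts, and add unused neurons if necessary. □

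### 4.4. The equivalences and the corollary

For Theorem 1(iii), Jackson's theorem and (i) give the first implication. Conversely, (ii) and $L=n^{o(1)}$ give $E_m(f)=O(m^{-\beta})$ for all $\beta<\alpha$. Bernstein's inverse theorem on interior balls gives the stated smoothness.

By Theorem 2(i) and (ii), $\mathcal E_n(f)=O(n^{-\beta})$ for all $\beta<\alpha$ exactly when the same holds for $\Omega(f,n)$. This means that the $n$th largest $e_Q(f)$ is $O(n^{-\beta-1/2})$ for all $\beta<\alpha$. That is equivalent to the summability condition in Theorem 2(iii).

For Corollary 1, let $\lambda$ be a large power of two, and take

$$f(x)=c\lambda^{-1}\zeta_2(x)\int_{S^{d-1}}\cos(\lambda\theta\cdot x)\,d\theta.$$

Then $\hat f(\xi)=c\lambda^{-1}\int\hat\zeta_2(\xi-\lambda\theta)\,d\theta$. Hence $\int(1+|\xi|)|\hat f|\le1$ for small $c$, and for every $q$,

$$|\hat f(\xi)|\le C_q\lambda^{-d}\big(1+\big||\xi|-\lambda\big|\big)^{-q}.$$

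By (2.1), each cell of level $\lambda$ has $e_Q(f)^2\le C\lambda^{-2d-1}$.

The asymptotics of Bessel functions give $\|f\|_2^2\asymp\lambda^{-d-1}$. By (2.2) and the rapid decay of $F_\lambda f$ for $|t|>1$, the numbers $e_Q(f)^2$ at level $\lambda$ sum to at least $c\lambda^{-d-1}$. Therefore

$$\Omega(f,c'\lambda^d)\ge c\lambda^{-(d+1)/2}.$$

Choose the least $\lambda$ with $c'\lambda^d\ge n^{1+\varepsilon/2}$, and apply Theorem 2(ii) with $\varepsilon/2$ in place of $\varepsilon$. □

## 5. Conclusions

With generic hidden layers, the approximation exponent of logistic networks can be read from the target function in every dimension, for the functions covered by Theorems 1(iii) and 2(iii). Bounded inner weights lead to classical Lipschitz smoothness, and growing inner weights lead to ridgelet sparsity. Both results rest on bounds for the output weights that follow from the size of the network function and the crowding of its neurons.

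The estimates lose a factor $L^2$ in the degree in Theorem 1, and a factor $n^{\varepsilon}$ in the number of neurons in Theorem 2. We have not decided whether the exceptional set can be dispensed with in Theorem 2, or in Theorem 1 when $d=1$.
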